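\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\nR}{\mathbb{R}^{\geq 0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\unt}{\mathbin{\mathcal{U}}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\TL}{\ensuremath{\mathrm{TLTL}^{+}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Fact}{Fact}
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\medskip}

\title{The Complexity of Linear Arithmetic Extensions of\\
Timeout based Linear Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic TLTL of Misra and Roy compares a running clock with the least pending
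timeout and with terms $t+c$, where $t$ is a universally quantified static
variable. They showed that its validity problem is PSPACE-complete, and that so
is model checking in discrete time under boundedness assumptions. We extend both
results to a logic \TL{} with any number of individual timeouts, constant bounds
on their differences, congruences, and comparisons of nonnegative linear
combinations of the clock and the timeouts with arbitrary linear static terms.
Validity and model checking of timeout Kripke structures stay PSPACE-complete, in
discrete and in dense time, with no bound on static variables or increments. We
then determine the complexity of validity for every extension of \TL{} that lets
a further set of linear forms, closed under renaming of timeouts, be compared
with static terms. In discrete time it is PSPACE-complete, coNEXPTIME-complete or
undecidable, according to an explicit condition on the coefficients. In dense
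time the middle case becomes undecidable, although it stays coNEXPTIME-complete
when there is a single timeout and there are no congruences.
\end{abstract}

{\sf Keywords:} Timeout systems, Real time logics, Linear arithmetic, Model
checking, Parametric delays, Complexity classification, Undecidability

\section{Introduction}\label{intro}

In a timeout model of a real-time system, each process $j$ announces the time
$\tau_j$ of its next action. A global clock $x$ jumps to the earliest announced
time $y=\min_j\tau_j$, and the processes whose timeouts have expired then act and
announce new ones. Misra and Roy~\cite{MR10} introduced the logic TLTL for such
models. It adds to LTL the constraints $x<y$ and $x=y$, and comparisons of $x$
with $c$ and $t+c$. Here $c$ is a constant and $t$ is a static variable,
quantified universally at the outermost level. Their main theorem is that
validity of TLTL is PSPACE-complete. They obtain the same complexity for model
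checking when time is discrete and both increments and static variables are
bounded.

Many requirements on timeout systems call for more arithmetic. Here are three
examples.
\begin{itemize}
\item Two nodes never schedule actions less than three time units apart:
\[\Box(\tau_1-\tau_2\geq 3\ \vee\ \tau_2-\tau_1\geq 3).\]
\item After it synchronizes, a node acts only at the boundaries of slots of
length eight:
\[\forall t.\ \Box(\mathit{sync}\wedge x=t\Rightarrow\Box(\tau_1\equiv_8 t)).\]
\item After a failure, a node backs off for at least twice the time that has
passed since it started:
\[\forall t_0t_1.\ \Box(\mathit{start}\wedge x=t_0\Rightarrow
\Box(\mathit{fail}\wedge x=t_1\Rightarrow\nx(\tau_1\geq 3t_1-2t_0))).\]
\end{itemize}
Individual timeouts, congruences and terms in several static variables are all
suggested as extensions at the end of~\cite{MR10}, without a complexity analysis.
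Our objective is to find out how much linear arithmetic the logic can carry.

We define a logic \TL{} that has these three features together. It can also
compare a static term with any \emph{monotone} form, that is, a linear form in
$x,y,\tau_1,\ldots,\tau_n$ in which no two coefficients have opposite signs. We
prove that validity and model checking for \TL{} are PSPACE-complete over both
$\N$ and $\nR$ (Theorems~\ref{pspace} and~\ref{mcthm}). The number of timeouts is
part of the input, numbers are written in binary, and static variables and
increments are unbounded.

We next allow the forms of an arbitrary set $\Lambda$, with their timeouts
renamed at will, to be compared with static terms. Call a form \emph{delay-like}
if, up to sign, it is
\begin{equation}\label{delaylike}
\sum_{j\in S}c_j\tau_j-a(y-x),\qquad a\geq1,\quad c_j\geq a\ \text{ for all }j\in S,
\end{equation}
where $S$ may be empty. The simplest example is $y-x$, which lets a static
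variable serve as an unknown duration. The complexity of validity is as follows
(Theorem~\ref{class}).
\begin{center}
\begin{tabular}{p{4.5cm}|c|c}
Forms in $\Lambda$ & over $\N$ & over $\nR$\\ \hline
all monotone & PSPACE-complete & PSPACE-complete\\ \hline
all monotone or delay-like, at least one delay-like
 & coNEXPTIME-complete & undecidable\\ \hline
any other set & undecidable & undecidable
\end{tabular}
\end{center}
Thus \TL{} is maximal among these logics: one more form makes validity
undecidable in dense time, and at least coNEXPTIME-hard in discrete time. In the
original setting of~\cite{MR10}, with only $x$ and $y$ and with no congruences,
the column for $\N$ also holds over $\nR$ (Theorem~\ref{classone}). The
coNEXPTIME lower bounds use a theorem from a recent preprint of Barros, Cadilhac
and P\'erez~\cite{BCP26}.

Section~\ref{logic} defines the logic, and Section~\ref{compare} relates it to
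earlier formalisms. Section~\ref{validity} gives the polynomial space procedure
for validity, which Section~\ref{mc} applies to model checking.
Section~\ref{delay} gives the procedure for delay-like forms.
Section~\ref{undecide} proves the lower bounds and completes the classification.
Section~\ref{discussion} lists some remaining questions.

\section{The Logic \TL}\label{logic}

\subsection{Syntax of \TL}

The vocabulary consists of propositions, a finite set $T$ of \emph{static}
variables, and the \emph{dynamic} variables $x,y,\tau_1,\ldots,\tau_n$, where
$n\geq1$. A \emph{static term} $u$ is an expression $c_0+\sum_{t\in T}c_tt$, and
a \emph{form} $\ell$ is an expression $ax+by+\sum_jc_j\tau_j$. All coefficients
are integers. Let $\sim$ range over $\{<,=,>\}$ and $z,z'$ over dynamic
variables. The atomic formulas are the propositions and the following
constraints:
\begin{itemize}
\item $\ell\sim u$, where $\ell$ is monotone (possibly zero);
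\item $z-z'\sim c$, where $c\in\Z$;
\item the \emph{congruences} $z\equiv_m u$ and $0\equiv_m u$, where $m$ is a
positive integer.
\end{itemize}
A constraint with no dynamic variable is called \emph{static}. Unquantified
formulas $\phi$ are built from atomic formulas with $\neg,\vee,\nx$ and $\unt$,
and we use the customary abbreviations. A quantified formula is
$\forall t_1\ldots t_k.\,\phi$, with all static variables bound. In decision
problems, $n$ is given in unary and all other numbers in binary.

\subsection{Semantics of \TL}

The time domain $\T$ is $\N$ or $\nR$. A \emph{state} gives truth values to the
propositions and values in $\T$ to the dynamic variables, such that
$x\leq y=\min_j\tau_j$. A timeout is \emph{expired} if it equals $x$. There are
two kinds of steps.
\begin{itemize}
\item If $x<y$, a \emph{delay step} sets $x$ to $y$ and keeps all timeouts.
\item If $x=y$, a \emph{discrete step} strictly increases (\emph{renews}) a
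nonempty set of expired timeouts, and keeps $x$ and the other timeouts.
\end{itemize}
Propositions may change freely. A \emph{timeout sequence} $\sigma=s_0s_1\ldots$
starts with $x=0$, proceeds by steps, and has $x$ unbounded. A formula is
evaluated as in LTL on a pair $(\sigma,\alpha)$, where $\alpha:T\to\T$ is a
\emph{static valuation}. The congruence $z\equiv_m u$ means $z-u\in m\Z$. The
pair is a \emph{model} of $\phi$ if $\phi$ holds at position $0$, and
$\forall t_1\ldots t_k.\,\phi$ is \emph{valid} if $\neg\phi$ has no model.

For $n=1$ and $\T=\nR$ these are the models of~\cite{MR10}, so TLTL is a fragment
of \TL. A dynamic variable $z\neq x$ changes only in steps from states with
$x=z$. Since $x\leq z$ and $x$ is unbounded, we obtain the following.

\begin{Fact}\label{expire}
Every dynamic variable $z$ is nondecreasing and unbounded. At or after any given
position there is a first position with $x=z$, and $z$ has the same value at
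these two positions.
\end{Fact}

\subsection{Extensions by Linear Forms}

For a set $\Lambda$ of forms, $\TL[\Lambda]$ is \TL{} with the additional
constraints $\ell\sim u$. Here $u$ is any static term, and $\ell$ is obtained
from a member of $\Lambda$ by an injective renaming of timeouts. We call
$y-x\sim u$ a \emph{delay constraint}.

\section{A Comparison of \TL{} with Other Formalisms}\label{compare}

\subsection{\TL{} vs XCTL}

The logic XCTL of Harel, Lichtenstein and Pnueli~\cite{HLP90} compares an integer
clock with linear static terms. They decide its validity in exponential time and
its model checking problem in doubly exponential time. Its constraints are
available in \TL, but it has no timeouts. In \TL{} a formula can prescribe the
length of every delay, so that static variables become tied to sums of
unboundedly many delays. It is therefore not enough to test the constraints in
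each tableau node for consistency, as is done in~\cite{MR10}.

\subsection{\TL{} vs Timed Automata}

The types of Section~\ref{types} adapt the regions of Alur and Dill~\cite{AD94}.
A timeout resembles an event-predicting clock~\cite{AFH99}, in that a guess about
it is verified later. Comon and Jurski~\cite{CJ99} proved that reachability
relations of timed automata are definable in mixed linear arithmetic. Fr\"anzle
et al.~\cite{FQSW20} compute an existential definition in exponential time by
counting integer parts along the paths of a finite graph, and we borrow this
idea. Solving a formula of that size would cost nondeterministic exponential
time. We reach polynomial space by showing that one linear system of polynomial
size suffices. The decomposition of paths behind this is in the spirit of
Kopczy\'nski and To~\cite{KT10}, and rests on a bound of Eisenbrand and
Shmonin~\cite{ES06}.

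\subsection{\TL{} vs Parametric Timed Automata}

Reachability is undecidable for timed automata with three parametric
clocks~\cite{AHV93}, and a recent preprint lowers this to two~\cite{PTA26}.
Miller~\cite{Mil00} proved undecidability with one parametric clock, several
ordinary clocks and a rational parameter. Parts (b) and (c) of Lemma~\ref{equal}
are simple results of the same nature, which we prove directly. Bruy\`ere and
Raskin~\cite{BR07} express divisibility by a loop of parametric duration, and we
use their device.

The closest predecessor of Section~\ref{delay} is due to Andr\'e, Arcile and
Lefaucheux~\cite{AAL24}. They reduce an opacity problem on the execution times of
one-clock automata with integer parameters to existential Presburger arithmetic
with divisibility. Our reduction has the same target. It handles any number of
timeouts in discrete time, and real parameters with one timeout and no
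congruences. It produces formulas of polynomial size although the tableau is
exponential.

\section{Decision Procedure for Validity of \TL{} Formulas}\label{validity}

It suffices to decide whether an unquantified formula has a model. We allow delay
constraints in the constructions of Sections~\ref{normal}--\ref{tableau}, because
Section~\ref{delay} reuses them.

\subsection{Normal Form of a Formula}\label{normal}

The constraints $z-x\sim c$ and $x\equiv_m t$, with $t\in T$, are called
\emph{basic}. A \emph{marked formula} is a formula $\chi$ whose constraints are
static, basic or delay constraints, together with a list of \emph{marks}
$(\mu_1,g_1),\ldots,(\mu_r,g_r)$. Each $\mu_i$ is a proposition, each $g_i$ is a
static variable, and $\chi$ has a conjunct stating that $\mu_i$ holds at exactly
one position. A model of $\chi$ is \emph{faithful} if, for each $i$, $x=g_i$
holds at that position.

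\begin{Lemma}\label{nf}
From a formula $\phi$ of \TL, possibly with delay constraints, one can compute in
polynomial time a marked formula $\chi$ such that the models of $\phi$ are the
restrictions of the faithful models of $\chi$ to the vocabulary of $\phi$.
Congruences occur in $\chi$ only if they occur in $\phi$. If $\phi$ is in \TL,
all constraints of $\chi$ are static or basic.
\end{Lemma}
\begin{Proof}
Write $\at{z}\theta$ for $(x\neq z)\unt(x=z\wedge\theta)$. By Fact~\ref{expire},
this evaluates $\theta$ at a position where $x$ has the present value of $z$.

Replace $z\equiv_m u$ by $\at{z}(x\equiv_m t)$ with $t$ new, and add the conjunct
$0\equiv_m u-t$. Replace $z-z'\sim c$ by
\[
(x\neq z\wedge x\neq z')\unt
\big((x=z\wedge x-z'\sim c)\vee(x=z'\wedge z-x\sim c)\big).
\]
This is equivalent by Fact~\ref{expire}, and its constraints are basic up to a
change of sign.

A constraint on a nonzero monotone form is a Boolean combination of formulas
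$\beta$ of the shape $\ell\geq u$ or $\ell>u$, where $\ell\neq0$ has nonnegative
coefficients. By Fact~\ref{expire}, $\beta$ is false on a finite, possibly empty,
prefix and true afterwards. Replace $\beta$ by a new proposition $p$. For each
dynamic variable $z$ introduce marks $(\mu_z,g_z)$ and $(\mu'_z,g'_z)$, and add
the conjuncts
\[
\neg p\unt\Big(\Box p\wedge\beta(g')\wedge\bigwedge_z\at{z}\mu'_z\Big),\qquad
\Box\Big(\neg p\wedge\nx p\Rightarrow\neg\beta(g)\wedge\bigwedge_z\at{z}\mu_z\Big).
\]
Here $\beta(g)$ is the static formula obtained by substituting $g_z$ for each
$z$. In a faithful model, $g'$ records the dynamic variables at the first
position where $p$ holds, and $g$ records them at the preceding position, if
there is one. So $p$ and $\beta$ become true at the same position, and hence
agree everywhere. Conversely, a model of $\phi$ is extended by interpreting $p$
as $\beta$ and placing the marks as just described. Marks that are not needed are
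placed at position $0$.
\end{Proof}

\subsection{Types}\label{types}

Fix a marked formula $\chi$. Let $C\geq2$ be the least integer with $C\geq|c|+2$
for all its constraints $z-x\sim c$. Let $M\geq1$ be the product of its moduli,
and let $V=\{x,\tau_1,\ldots,\tau_n\}\cup T$. The \emph{type} of a state together
with a static valuation consists of
\begin{enumerate}
\item the residues $\fl{v}\bmod M$, for $v\in\{x\}\cup T$;
\item the order, with ties, of $0$ and the fractional parts of the variables in
$V$;
\item the numbers $\delta_j=\min(C,\fl{\tau_j}-\fl{x})$, for $1\leq j\leq n$.
\end{enumerate}
A type has polynomially many bits, and it determines the truth of every basic
constraint of $\chi$. Indeed, if $\delta_j=C$ then $\tau_j-x>|c|$. Otherwise
$\delta_j$ and the order of the two fractional parts determine how $\tau_j-x$
compares with any integer. Comparisons of $y-x$ follow by taking the minimum.
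Finally, $x\equiv_m t$ holds iff the fractional parts are equal and the integer
parts are congruent modulo $m$. A type likewise determines which timeouts are
expired.

A static valuation \emph{agrees} with a type if it has the residues and the order
of fractional parts that the type prescribes for $T$ and $0$.

\subsection{The Timing Relation between Types}

The \emph{length} of a step from $s$ to $s'$ is $\fl{s'(x)}-\fl{s(x)}$. Write
$R\to_d R'$ if, under some static valuation, a step of length $d$ leads from type
$R$ to type $R'$. For both kinds of steps, $d$ is the value of $\fl{y}-\fl{x}$
before the step. Hence $d>0$ iff all $\delta_j$ are positive in $R$.

\begin{Lemma}\label{period}
For $d\geq C$ we have $R\to_d R'$ iff $R\to_{d+M}R'$. The relation $R\to_d R'$ is
decidable in polynomial space.
\end{Lemma}
\begin{Proof}
A step of length at least $C$ is a delay step, and all $\delta_j$ equal $C$
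before it. Adding $M$ to all timeouts and to the new value of $x$ changes neither
type. The same holds for subtracting $M$ if the length stays at least $C$.

For the second claim we may thus assume $d<C+M$. Take a witnessing step. Reduce
the static values modulo $M$, and shift the dynamic values by a multiple of $M$
so that $x<M$ before the step. Lower to $\fl{x}+d+C$ every integer part of a
timeout that exceeds this number. Replace the fractional parts, of which there
are at most $2|V|$, by multiples of $1/(2|V|+1)$, keeping their order and keeping
$0$. The result is a step of the same length between the same types. It has
polynomially many bits, so we can search for it.
\end{Proof}

A type does not say how distant a timeout with $\delta_j=C$ is, so a sequence of
types cannot be realized one step at a time. We choose fractional parts forwards,
and read off integer parts backwards from the moments of expiry.

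\begin{Lemma}\label{realize}
Let $R_0\to_{d_0}R_1\to_{d_1}\cdots$, where $R_0$ is the type of a state with
$x=0$, every timeout is expired in infinitely many $R_i$, and infinitely many
$d_i$ are positive. Let $\alpha$ agree with $R_0$, and put
$D_i=d_0+\cdots+d_{i-1}$. Then there is a timeout sequence $s_0s_1\ldots$ such
that $(s_i,\alpha)$ has type $R_i$ and $\fl{s_i(x)}=D_i$ for all $i$.
\end{Lemma}
\begin{Proof}
The pair $R_i,R_{i+1}$ determines the kind of step $i$ and the variables it
changes. A delay step changes only $x$. A discrete step changes the timeouts that
are expired in $R_i$ and not in $R_{i+1}$.

Choose fractional parts $f_i:V\to[0,1)$, ordered as $R_i$ prescribes, such that
$f_0$ extends the fractional parts of $\alpha$ and $f_{i+1}$ equals $f_i$ on the
variables not changed by step $i$. This is possible because $R_i$ and $R_{i+1}$
order $0$ and these variables alike, and $[0,1)$ is dense with no greatest
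element. For $\T=\N$, all $f_i$ are zero.

Give $x$ the integer part $D_i$ in $s_i$. Its residue modulo $M$ is the one in
$R_i$, by induction on $i$. Give $\tau_j$ the integer part $D_e$, where
$e=e(i,j)$ is the least index $e\geq i$ such that $\tau_j$ is expired in $R_e$.
We claim that
\[\delta_j(R_i)=\min(C,D_e-D_i).\]
Both sides vanish for $i=e$. For $i<e$, step $i$ does not change $\tau_j$, so any
witness of it shows that $\delta_j(R_i)=\min(C,\delta_j(R_{i+1})+d_i)$. The claim
follows by downward induction. Thus $(s_i,\alpha)$ has all the data of $R_i$. In
particular $x\leq\tau_j$ holds in $s_i$, with equality iff $\tau_j$ is expired in
$R_i$.

It remains to check the steps. A timeout that is not expired in $R_i$ keeps its
value, since $e(i,j)=e(i+1,j)$. If step $i$ is a delay step, this applies to all
timeouts, and $x=y$ holds in $s_{i+1}$ because it does in $R_{i+1}$. If step $i$
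is discrete, then $d_i=0$ and $x$ keeps its value. An expired timeout then stays
equal to $x$ or becomes larger, as $R_{i+1}$ prescribes, and at least one becomes
larger. Finally, $s_0(x)=0$ and $D_i\to\infty$.
\end{Proof}

\subsection{Tableau Construction and Fulfilling Paths}\label{tableau}

Regard the atomic formulas of $\chi$ as independent propositions. The standard
\emph{LTL graph} of $\chi$~\cite{LP85,VW94} has nodes of polynomial size, each of
which gives truth values to the atomic formulas. It has a set of initial nodes
and at most $|\chi|$ accepting sets. Its nodes, its edges and these sets are
recognizable in polynomial time. A sequence of truth assignments satisfies $\chi$
iff it labels an \emph{accepting} path, that is, an infinite path from an initial
node which visits each accepting set infinitely often.

Let $\eta$ give truth values to the static constraints of $\chi$. The nodes of
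the tableau $\cA_\eta$ are the pairs $(A,R)$ of an LTL node and a type, such that
$A$ matches $\eta$ on static constraints and $R$ on basic constraints. There is
an edge of length $d$ from $(A,R)$ to $(A',R')$ if $(A,A')$ is an LTL edge and
$R\to_d R'$. An infinite path is \emph{fulfilling} if its first components form
an accepting path, and its types and lengths satisfy the hypotheses on $R_i$ and
$d_i$ in Lemma~\ref{realize}. These requirements amount to a condition on the
first node and to visiting polynomially many sets of nodes infinitely often. On a
fulfilling path each $\mu_i$ is true exactly once.

For the rest of this section, all constraints of $\chi$ are static or basic. We
also assume that $\chi$ has the conjuncts $\Box(\mu_i\Rightarrow x\equiv_1g_i)$,
which hold in faithful models anyway.

\begin{Lemma}\label{paths}
Let $\alpha$ be a static valuation and $\eta$ the truth assignment it induces.
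Then $\chi$ has a faithful model $(\sigma,\alpha)$ iff $\cA_\eta$ has a
fulfilling path such that $\alpha$ agrees with its first type and, for each $i$,
the edges before the $\mu_i$-node have total length $\fl{\alpha(g_i)}$.
\end{Lemma}
\begin{Proof}
Given a faithful model, pair its types with an accepting path for its truth
assignments. The resulting path is fulfilling by Fact~\ref{expire}, and it has
the required lengths. Conversely, apply Lemma~\ref{realize} to the path, and take
the propositions from its nodes. All atomic formulas then have the truth values
listed in the nodes, so $\chi$ holds. At the $\mu_i$-position, $x$ and $g_i$ have
the same integer part and satisfy $x\equiv_1g_i$, so they are equal.
\end{Proof}

\subsection{Complexity Analysis}

We need two results on linear systems.

\begin{Fact}[Eisenbrand and Shmonin~\cite{ES06}]\label{es}
Let $X\subseteq\Z^k$ have entries of absolute value at most $B\geq1$. Every
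nonnegative integer combination of $X$ is a nonnegative integer combination of at
most $2k\log_2(4kB)$ elements of $X$.
\end{Fact}

\begin{Fact}[{\cite[Chapters 10 and 17]{Sch86}}]\label{small}
If a system of linear equations and inequalities with integer coefficients has an
integer (respectively real) solution, then it has an integer (respectively
rational) solution whose bit length is polynomial in that of the system.
\end{Fact}
Strict inequalities are allowed in Fact~\ref{small}: over the reals, maximize a
common slack in $[0,1]$. In the next lemma, paths may repeat nodes and edges, and
the weight $w(\pi)$ of a path is the sum of the weights of its edges.

\begin{Lemma}\label{cycles}
Consider a directed multigraph with $N$ nodes and edge weights in $\Z^k$ whose
entries have absolute value at most $B\geq1$. For every finite path $\pi$ there
are a path $\pi^0$ with the same ends and at most $N^2$ edges, and at most
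$2k\log_2(4kNB)$ simple cycles $\gamma_j$ that meet $\pi^0$, such that
\[w(\pi)\in w(\pi^0)+\sum_j\N\,w(\gamma_j).\]
Every vector in this set is the weight of a path with the same ends as $\pi$.
\end{Lemma}
\begin{Proof}
Cut $\pi$ at the first visit of each node, which gives at most $N$ pieces. Delete
simple cycles from each piece until it repeats no node. The ends of the pieces
survive, so their concatenation $\pi^0$ visits all nodes of $\pi$ and meets every
deleted cycle. Apply Fact~\ref{es} to the weights of the deleted cycles, whose
entries are at most $NB$ in absolute value. For the last claim, insert copies of
the cycles into $\pi^0$.
\end{Proof}

\begin{Lemma}\label{witness}
If $\chi$ has a faithful model, then it has one whose static values are rationals
of polynomial bit length.
\end{Lemma}
\begin{Proof}
Take $\alpha$, $\eta$ and a path as in Lemma~\ref{paths}, with first type $R_0$.
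Write $\alpha=k+f$, where $k$ is the vector of integer parts and $f$ that of
fractional parts. We set up a real system for $f$ and an integer system for $k$.
Both will have polynomial size and be satisfied by $\alpha$.

Require $k\geq0$ and $0\leq f<1$, with the residues and the order prescribed by
$R_0$. For a static constraint $0\sim u$ or $0\equiv_m u$, write
$u(k+f)=u(k)+u^\circ(f)$, where $u^\circ$ is $u$ without its constant. Let $e_u$
be the present value of $\fl{u^\circ(f)}$. Require $u^\circ(f)=e_u$ or
$e_u<u^\circ(f)<e_u+1$, whichever holds at present. Require also that $u(k)+e_u$
keep its sign or, for a congruence, its residue modulo $m$. Residues are
expressed with extra integer unknowns. Any solutions now give a valuation that
induces $\eta$ and agrees with $R_0$.

Number the marks in order of occurrence. Let $\pi_i$ be the part of the path from
the $\mu_{i-1}$-node (the first node, if $i=1$) to the $\mu_i$-node. Let $G$ be
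the finite subgraph of $\cA_\eta$ formed by the edges of length $d<C+M$. Give
such an edge the weight $(d,0)$ if $d<C$, and $(d,1)$ otherwise. By
Lemma~\ref{period}, we can shorten the long edges of $\pi_i$ by multiples of $M$
to lengths in $[C,C+M)$, which gives a path of $G$. Conversely, a path of $G$
with weight $(L,F)$ can be stretched to total length $L+M\kappa$, for
$\kappa\in\N$, whenever $\kappa=0$ or $F\geq1$. Apply Lemma~\ref{cycles} to the
shortened $\pi_i$, and add the equations
\[
(L_i,F_i)=w(\pi_i^0)+\sum_j\lambda_{ij}\,w(\gamma_{ij}),\qquad
k(g_i)-k(g_{i-1})=L_i+M\kappa_i
\]
in nonnegative integer unknowns, where $k(g_0)=0$. Add one of the conditions
$\kappa_i=0$ and $F_i\geq1$ that holds for $\pi_i$. The number of nodes and the
weights in $G$ are at most exponential. So these equations have polynomially many
terms, with coefficients of polynomial bit length.

Choose small solutions of both systems by Fact~\ref{small}. Replace each $\pi_i$
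by a path with the same ends whose total length is the new value of
$k(g_i)-k(g_{i-1})$. The first node and the infinite tail are unchanged, so the
path is still fulfilling. Its unique $\mu_i$-node is therefore still at the end
of the $i$th part. Lemma~\ref{paths} gives the required model.
\end{Proof}

\begin{Theorem}\label{pspace}
Over each of $\N$ and $\nR$, validity of \TL{} is PSPACE-complete. A formula that
is not valid fails for rational static values of polynomial bit length.
\end{Theorem}
\begin{Proof}
Apply Lemma~\ref{nf} to the negation of the unquantified part. The second claim
is then Lemma~\ref{witness}. To decide whether a faithful model exists, guess a
valuation $\alpha$ of polynomial size and compute $\eta$. Then guess a path as in
Lemma~\ref{paths}, one edge at a time, checking edges by Lemma~\ref{period}. Up
to the last mark, store the current node, the marks seen and the total length,
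which is at most $\max_i\alpha(g_i)$. After it, guess a path to a cycle through
all the required sets of nodes. Edges of length below $C+M$ suffice for this
part. The procedure uses polynomial space, and Savitch's theorem gives the upper
bound. Hardness is inherited from LTL~\cite{SC85}.
\end{Proof}

\section{Model Checking for \TL}\label{mc}

Following~\cite{MR10}, a \emph{timeout Kripke structure} $K$ over $n$ timeouts
has finitely many locations, labeled with truth values of propositions, of which
some are initial. It has delay edges $(v,v')$ and discrete edges $(v,l,m,v')$,
where $l\geq1$ is an integer and $m\geq l$ is an integer or $\infty$. A
\emph{computation} of $K$ is a timeout sequence that follows a path from an
initial location and takes its propositions from that path. Delay steps follow
delay edges. A discrete step follows a discrete edge and renews one timeout, by
an amount in $[l,m]\cap\T$. The model checking problem asks whether a given
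formula holds on all computations under all static valuations.

\begin{Theorem}\label{mcthm}
Over each of $\N$ and $\nR$, model checking of timeout Kripke structures against
\TL{} is PSPACE-complete.
\end{Theorem}
\begin{Proof}
Introduce a proposition $\mathit{at}_v$ for each location. Describe a delay edge
by $\mathit{at}_v\wedge\nx\mathit{at}_{v'}\wedge x<y$, and a discrete edge by
\[
\mathit{at}_v\wedge\nx\mathit{at}_{v'}\wedge
\bigvee_j\Big(\tau_j=x\wedge\nx(l\leq\tau_j-x\leq m)\wedge
\bigwedge_{i\neq j}(\tau_i=x\Rightarrow\nx(\tau_i=x))\Big),
\]
omitting the upper bound if $m=\infty$. Let $\phi_K$ state that the first
location is initial and that, at every position, exactly one $\mathit{at}_v$
holds, the propositions are those of $v$, and some edge formula holds. The models
of $\phi_K$ are the computations of $K$, annotated with their locations. So $K$
satisfies $\forall\bar t.\,\phi$ iff $\forall\bar t.\,(\phi_K\Rightarrow\phi)$ is
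valid, and Theorem~\ref{pspace} applies.

For hardness, take an ordinary Kripke structure and one timeout. Make each edge
both a delay edge and a discrete edge with $l=m=1$. Every infinite path then
carries a computation. So LTL model checking, which is PSPACE-hard~\cite{SC85},
is a special case.
\end{Proof}

In~\cite{MR10} the locations also assign bounded values to the static variables.
That version is covered by adding conjuncts $\Box(\mathit{at}_v\Rightarrow t=c)$
to $\phi_K$.

\section{Decision Procedure for Delay-like Forms}\label{delay}

In this section we allow all delay-like forms, in either of two settings:
\begin{description}
\item[(N)] $\T=\N$, with any number of timeouts and with congruences;
\item[(R)] $\T=\nR$, with one timeout and without congruences.
\end{description}
We reduce satisfiability to existential Presburger arithmetic with divisibility
(EPAD). Its formulas are Boolean combinations of comparisons and divisibilities
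between linear integer terms, with coefficients in binary.

\begin{Fact}\label{epad}
Satisfiability of EPAD is in NEXPTIME~\cite{LOW15}. It is NEXPTIME-hard under
polynomial time many-one reductions~\cite[Theorem 1.1]{BCP26}.
\end{Fact}

\subsection{Reduction to Delay Constraints}

\begin{Lemma}\label{todelay}
Constraints on delay-like forms can be replaced by delay constraints in
polynomial time, preserving satisfiability and adding no timeouts or congruences.
\end{Lemma}
\begin{Proof}
Consider $\ell\sim u$, where $\ell=\ell_0-a(y-x)$ and
$\ell_0=\sum_{j\in S}c_j\tau_j$ as in~(\ref{delaylike}). Suppose first that
$S\neq\emptyset$. Add a new static variable $g$ and the conjunct
$(\ell_0\leq u)\unt(\ell_0=g\wedge g>u)$. It defines $g$ as the first value of
$\ell_0$ above $u$, which exists by Fact~\ref{expire}.

At a position with $\ell_0<u$ we have $\ell<u$. At a position with $\ell_0>g$,
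some $\tau_j$ with $j\in S$ has been renewed since a position where $\ell_0=g$.
Its value there was at most the present $x$, and its present value is at least
$y$. Hence
\[\ell_0-g\geq c_j(y-x)\geq a(y-x),\]
so $\ell\geq g>u$. At every other position, $\ell_0=u$ or $\ell_0=g$. These four
cases are distinguished by monotone constraints. In the last two, and also when
$S=\emptyset$, the constraint $\ell\sim u$ compares $a(y-x)$ with a static term
$u'$.

To remove the factor $a$, let $v$ be the difference of two new static variables.
Over $\nR$, add the conjunct $av=u'$ and compare $y-x$ with $v$. Over $\N$, add
$av\leq u'<av+a$. Then $a(y-x)>u'$ iff $y-x>v$, and $a(y-x)=u'$ iff $y-x=v$ and
$av=u'$.
\end{Proof}

By Lemmas~\ref{todelay} and~\ref{nf}, we must decide whether a marked formula
$\chi$ has a faithful model. In setting (R) we have $\tau_1=y$, so we treat all
basic constraints as delay constraints. There we also add the conjunct
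$\Box(y-x=0\Leftrightarrow\nx(y-x>0))$, which holds in every sequence with one
timeout.

\subsection{Profiles and Cells}

Let $U$ consist of the right-hand sides of the delay constraints, the term $0$
and, in setting (N), the term $C$. The \emph{profile} of a static valuation
records the truth values $\eta$ of the static constraints and the order, with
ties, of the terms in $U$. In setting (N) it also records the residues of the
static variables modulo $M$. It further records there, for all $u,u'\in U$,
whether $|u-u'|\leq C+M$ and, if so, the value of $u-u'$. Having a given profile
is an existential linear condition of polynomial size.

The values of the terms in $U$ cut $\nR$ into points and open intervals. In
setting (R), these are the \emph{cells}. In setting (N), each natural number
below $C$ is a cell. The other cells are the nonempty intersections of the points
and intervals within $[C,\infty)$ with residue classes modulo $M$. Each cell in
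setting (N) is thus a progression $\{\lo,\lo+M,\ldots,\hi\}$, possibly infinite.
Its finite ends have the shape $u+c$, with $u\in U$ and $|c|\leq C+M$.

In both settings, the profile determines the list of cells, static terms for
their ends, and the truth value of each delay constraint when $y-x$ lies in a
given cell. There are at most exponentially many cells.

For a profile $\Pi$ we define a finite graph $G_\Pi$ whose edges are labeled with
cells. In setting (R), take the nodes of the LTL graph that match $\eta$. An LTL
edge $(A,A')$ gives one edge for each cell on which the delay constraints have
the truth values listed in $A$. The fulfilling paths are the accepting ones. In
setting (N), take the nodes of $\cA_\eta$. For an edge from $(A,R)$ to $(A',R')$
with cell $I$, require in addition that $R\to_dR'$ for $d\in I$. By
Lemma~\ref{period}, this does not depend on $d$ and is determined by $\Pi$.
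Fulfilling paths are as in Section~\ref{tableau}, and their first type must have
the static residues recorded in $\Pi$. The graph can be built in exponential
time.

\begin{Lemma}\label{cellpaths}
Let $\alpha$ have profile $\Pi$. Then $\chi$ has a faithful model
$(\sigma,\alpha)$ iff $G_\Pi$ has a fulfilling path, with cells $I_0,I_1,\ldots$,
and there are $d_k\in I_k$ such that, for each $i$, the $d_k$ before the
$\mu_i$-node sum to $\alpha(g_i)$.
\end{Lemma}
\begin{Proof}
In a timeout sequence, the value of $y-x$ in $s_k$ is $s_{k+1}(x)-s_k(x)$. A
faithful model therefore gives such a path, with these numbers as the $d_k$. For
the converse in setting (N), apply Lemma~\ref{realize}. The same identity shows
that the delay constraints, too, have the truth values listed in the nodes.

In setting (R), first change the $d_k$ after the last mark so that each depends
only on its cell. The added conjunct makes zero and positive values alternate.
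There are finitely many cells, so $\sum_kd_k$ diverges. Hence
$s_k(x)=d_0+\cdots+d_{k-1}$ and $s_k(y)=s_k(x)+d_k$ define a timeout sequence. It
gives every constraint the truth value listed in the node.
\end{Proof}

\subsection{Durations of Paths}

For a finite path $\pi$ of $G_\Pi$, let $J(\pi)$ be the set of sums obtained by
choosing one element from the cell of each edge. The \emph{weight} of an edge
consists of the coefficient vectors of the lower and upper ends of its cell, and
a flag. The flag is $1$ for an unbounded cell, whose upper end we then set equal
to its lower end, and $0$ otherwise. Weights have dimension $2|T|+3$ and at most
exponential entries.

Let $\pi$ have weight $(\lo,\hi,F)$. Its cells are nonempty progressions with the
same difference, or else points and nonempty open intervals. Hence, under any
valuation with profile $\Pi$, the condition $D\in J(\pi)$ is equivalent to
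\begin{equation}\label{J}
\begin{array}{ll}
\text{(N)}& D\geq\lo\ \wedge\ D\equiv_M\lo\ \wedge\ (F>0\vee D\leq\hi),\\[2pt]
\text{(R)}& (F=0\wedge D=\lo=\hi)\ \vee\ \big(D>\lo\wedge(F>0\vee D<\hi)\big).
\end{array}
\end{equation}
In particular, $J(\pi)$ depends only on the weight of $\pi$. Let $J(\pi)^*$ be
the set of finite sums of elements of $J(\pi)$, including $0$. Then
\begin{equation}\label{Jstar}
J(\pi)^*=\{D'+D''\ :\ D'\in\N a',\ D''\in\N a''\text{ for some }a',a''\in J(\pi)\}.
\end{equation}
Only the inclusion from left to right needs proof. In setting (R), the set
$J(\pi)$ is convex, so all summands can be replaced by their mean. In setting
(N), as long as two summands differ by at least $2M$, move each of them by $M$
towards the other. The sum of squares decreases, so this ends, with at most two
distinct values.

\begin{Theorem}\label{nexp}
In settings (N) and (R), validity of \TL{} extended by all delay-like forms is in
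coNEXPTIME.
\end{Theorem}
\begin{Proof}
We test whether $\chi$ has a faithful model. Guess a profile $\Pi$ and build
$G_\Pi$. Guess the order of the marks, and number them accordingly. Guess nodes
$v_0,\ldots,v_r$, where $v_0$ is admissible as the first node of a fulfilling
path and $\mu_i$ is true in $v_i$. Check that some infinite path from $v_r$
visits all required sets infinitely often. For each $i$, guess a path $\pi_i^0$
from $v_{i-1}$ to $v_i$ and simple cycles $\gamma_{ij}$ that meet it, within the
bounds of Lemma~\ref{cycles}. All this takes exponential time, and the number of
cycles is polynomial. Let $\Psi$ state that the static variables have profile
$\Pi$ and that
\[
g_i-g_{i-1}\ \in\ J(\pi_i^0)+\sum_jJ(\gamma_{ij})^*\qquad(1\leq i\leq r,\ g_0=0).
\]
A solution of $\Psi$ gives a path and numbers $d_k$ as in Lemma~\ref{cellpaths},
by inserting copies of the cycles. Conversely, given such a path, apply
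Lemma~\ref{cycles} to its parts between marks. Since $J$ depends only on weights,
the resulting guess makes $\Psi$ satisfiable.

By (\ref{J}) and (\ref{Jstar}), $\Psi$ can be written in polynomial size, with
nonnegative unknowns, as a positive Boolean combination of linear constraints and
conditions $D\in\N a$. In setting (N) this is an EPAD formula.

In setting (R), take a real solution. Fix the atomic conditions that it satisfies
and the multipliers in those of the shape $D\in\N a$. What remains is a linear
system with integer coefficients, so there is also a rational solution. Now
replace every constant term $c$ in $\Psi$ by $ce$, where $e\geq1$ is a new
unknown. The conditions $D\in\N a$ are invariant under scaling. So the new
formula has a solution in $\N$ iff $\Psi$ has a nonnegative rational solution,
and we again have an EPAD formula of polynomial size.

In both settings, Fact~\ref{epad} completes the test in nondeterministic
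exponential time.
\end{Proof}

\section{Hardness and Undecidability of Further Extensions}\label{undecide}

We first study constraints $q\tau-px\sim u$, where $p,q$ are fixed positive
integers and $\tau$ is a timeout, called a \emph{leader}.
Section~\ref{arbitrary} transfers the results to arbitrary forms.

\subsection{Chains}

A \emph{renewal state} of $\tau$ is a state reached by a step that renews $\tau$.
In it, $x$ is the old value of $\tau$. Let $\theta$ be a Boolean combination of
constraints on $x$, $\tau$ and static variables. A \emph{$\theta$-chain} from $b$
to $e$ is a sequence $b=w_0<\cdots<w_s=e$ in $\T$, with $s\geq0$, such that
$\theta$ holds for each pair $(x,\tau)=(w_i,w_{i+1})$. For static terms $b$ and
$e$, put
\begin{multline*}
\Run^\tau_\theta(b,e):\quad b\leq e\ \wedge\ \Diamond(\tau=b)\ \wedge\ \Diamond(\tau=e)\\
\wedge\ \Box\big(x=\tau\wedge b\leq x<e\wedge\nx(x<\tau)\Rightarrow\nx\theta\big).
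\end{multline*}
With any number of timeouts, this formula states that the values of $\tau$ in
$[b,e]$ form a $\theta$-chain from $b$ to $e$.

Each use of $\Run$ below has its own static variable $o$, the \emph{offset}, and
increasing $o$ merely translates the chains. The existence of a chain for large
$o$ is then a condition on the other static variables, which we call a
\emph{chain condition}.

\begin{Lemma}\label{chains}
A positive Boolean combination of static constraints and chain conditions has a
solution in $\T$ iff the formula obtained by substituting the corresponding
formulas $\Run$ is satisfiable.
\end{Lemma}
\begin{Proof}
Each formula $\Run$ implies its chain condition. Conversely, given a solution,
choose the offsets so that the chains of the true conditions occupy disjoint
intervals. Let a single timeout $\tau$ run through these chains in order, and
then increase by $1$ forever.
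\end{Proof}

For example, $\Run^\tau_{\tau-x=1}(o,o+v)$ is a formula of \TL{} that expresses
$v\in\N$. So in both time domains we may restrict static variables to $\N$, and
we do so unless stated otherwise. Our undecidability proofs define multiplication
on $\N$ existentially, and appeal to the undecidability of Hilbert's tenth
problem~\cite{Mat70}.

\subsection{Equal Coefficients}

For $p=q$, the constraint $\tau-x\sim u$ is available as $q\tau-px\sim pu$.

\begin{Lemma}\label{equal}
Satisfiability of \TL{} extended by the constraints $\tau-x\sim u$ is
\begin{enumerate}
\item[(a)] NEXPTIME-hard over $\N$ and $\nR$, with one timeout and no
congruences;
\item[(b)] undecidable over $\nR$, with one timeout and with congruences;
\item[(c)] undecidable over $\N$ and $\nR$, if these constraints are available
for two leaders $\tau,\tau'$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
(a) As in~\cite{BR07}, the formula $\Run^\tau_{\tau-x=a}(o,o+b)$ expresses
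$b\in\N a$, which on $\N$ is $a\mid b$. Given an EPAD formula, write its
variables as differences of natural numbers and push negations to the atoms.
Introduce variables for the absolute values of the terms in divisibilities.
Replace $a\nmid b$ by $(a=0\wedge b>0)\vee(a\mid c\wedge c<b<c+a)$, with $c$ new.
Lemma~\ref{chains} and Fact~\ref{epad} now give the claim.

(b) For a real variable $a$ and $N\geq1$, let $\mathsf{Inv}(a,N)$ be the
conjunction of $1\in\N a$ with the chain condition of
$\Run^\tau_\theta(o,o+N+1)$, where
\[\theta:\quad \tau-x=1+a\ \wedge\ (\tau\equiv_1o\Leftrightarrow\tau=o+N+1).\]
The first conjunct gives $a=1/k$ for a positive integer $k$. The points of the
chain are $o+i(1+1/k)$, and such a point is congruent to $o$ iff $k\mid i$. So
the chain must have exactly $k$ steps, and it exists iff $N=k$. Thus
$\mathsf{Inv}(a,N)$ means $a=1/N$. For positive integers, $L=N(N+1)$ holds iff
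$1/L=1/N-1/(N+1)$, so this relation is definable. Together with addition it
defines squaring, and hence multiplication.

(c) For $N\geq1$, the formula
\begin{multline*}
L>0\ \wedge\ \Run^\tau_{\tau-x=N}(o,o+L)\ \wedge\ \Run^{\tau'}_{\tau'-x=N+1}(o,o+L)\\
\wedge\ \Box\big(o<x<o+L\Rightarrow\neg(x=\tau\wedge x=\tau')\big)
\end{multline*}
implies that $L$ is a common multiple of $N$ and $N+1$. If both leaders take some
value, then both are expired in the first state where $x$ has that value. So $L$
is the least common multiple, which is $N(N+1)$. Conversely, for this $L$ the
formula is satisfied by letting each leader follow its own chain on $[o,o+L]$.
The proof of Lemma~\ref{chains} applies, with the leaders moving together outside
these intervals. We obtain multiplication as in (b).
\end{Proof}

\subsection{Unequal Coefficients}

Pheidas~\cite{Phe87} showed that multiplication on $\N$ is existentially
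definable from addition and the relation ``$v'=\rho^sv$ for some $s$'', for a
prime $\rho$. We use his idea of reducing a geometric sum modulo $\rho^s-1$. Our
ratio need not be an integer, and then its powers are not available as values in
discrete time. We therefore bound exponents from below by means of rounded
chains.

\begin{Lemma}\label{unequal}
Let $p\neq q$. Satisfiability of \TL{} extended by the constraints
$q\tau-px\sim u$ is undecidable over $\N$ and $\nR$, with one timeout and no
congruences.
\end{Lemma}
\begin{Proof}
Let $\rho=\max(p,q)/\min(p,q)=P/Q$ in lowest terms.

\medskip\noindent{\sf Step 1: Geometric chains.}
If $p>q$, put $w=x-o$ and $w'=\tau-o$. If $p<q$, put $w=o-\tau$ and $w'=o-x$. In
both cases
\[q\tau-px-(q-p)o=\min(p,q)\,(w'-\rho w).\]
So $\theta$ can state $w'=\rho w$, or $\rho w\leq w'<\rho w+1$. Use the interval
$[o+v,o+v']$ if $p>q$. If $p<q$, use $[o-v',o-v]$ and read the chain backwards.
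For $v\geq1$ this gives two chain conditions, each of which asserts that there is
a sequence $v=w_0,\ldots,w_s=v'$ in $\T$:
\[
E(v,v'):\ \ w_{i+1}=\rho w_i,\qquad\qquad
F(v,v'):\ \ \rho w_i\leq w_{i+1}<\rho w_i+1.
\]
For natural numbers, $E(v,v')$ holds iff $v'=\rho^sv$ for some $s$. Indeed, in
that case $Q^s\mid v$, so the intermediate values are integers. A sequence of $s$
steps for $F$ has $v'=\rho^s(v+\varepsilon)$, with
$0\leq\varepsilon\leq1/(\rho-1)\leq Q$. Rounding up at each step gives such a
sequence in $\N$ for every $v\geq1$ and every $s$.

\medskip\noindent{\sf Step 2: Sharing an exponent.}
We represent an exponent $s$ by variables $W\geq1$ and $W'$ with $E(W,W')$, so
that $W'=\rho^sW$. Define
\[
E_s(v,v'):\quad E(W+v,W'+v')\ \wedge\ W+v+Q<\rho W\ \wedge\ W'+v'<\rho W',
\]
and define $F_s$ in the same way from $F$. Either condition gives
$W'+v'=\rho^{s'}(W+v+\varepsilon)$ for some $s'$, where $0\leq\varepsilon\leq Q$,
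and $\varepsilon=0$ for $E_s$. The quotients $(W'+v')/W'$ and
$(W+v+\varepsilon)/W$ lie in $[1,\rho)$, and their ratio is $\rho^{s'-s}$. Hence
$s'=s$, and
\[
E_s(v,v')\ \Rightarrow\ v'=\rho^sv,\qquad\quad
F_s(v,v')\ \Rightarrow\ \rho^sv\leq v'\leq\rho^s(v+Q).
\]
Conversely, fix $s$ and finitely many pairs $(v,v')$ of natural numbers, and let
$W$ be a large multiple of $Q^s$. Then $E_s$ holds for the pairs with
$v'=\rho^sv$. Also $F_s$ holds for the pairs in which $v'$ results from $v$ by
$s$ rounded steps: add the integer $\rho^iW$ to the $i$th member of that
sequence.

\medskip\noindent{\sf Step 3: Multiplication.}
Put $\Delta=P^s-Q^s$. The numbers $v'-v$ with $v,v'\in\N$ and $v'=\rho^sv$ form
the set $\Delta\N$. So $E_s$ lets us express conditions $X\in a+\Delta\N$. Given
$a,b,c$, let $B=a+b+c+2$. We claim that $c=ab$ iff there are exponents $h,s,r$
and natural numbers $v_i,X_i,Y_i$ such that
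\begin{gather}
F_h(1,v_1),\ \ v_1\geq(Q+1)B,\ \ F_h(B,v_2),\ \ F_s(1,v_3),\ \ v_3\geq(Q+1)v_2,\label{m1}\\
X_1\in1+\Delta\N,\quad Y_1\in a+\Delta\N,\quad X_2\in b+\Delta\N,\quad Y_2\in c+\Delta\N,\label{m2}\\
\rho^sY_i-Y_i=\rho^rX_i-X_i\qquad(i=1,2).\label{m3}
\end{gather}
The products in (\ref{m3}) stand for natural numbers defined by $E_s$ and $E_r$.

Suppose these conditions hold. From (\ref{m1}) we get $\rho^h\geq B$, then
$v_2\geq B^2$, and then $\rho^s\geq B^2$. So $s\geq1$ and
$\Delta\geq\rho^s-1>\max(ab,c)$. By (\ref{m3}), $X_1Y_2=X_2Y_1$. By (\ref{m2}),
this gives $c\equiv ab\pmod\Delta$, and therefore $c=ab$.

Suppose $c=ab$. Choosing first $h$ and then $s$ large satisfies (\ref{m1}). Put
$r=sa$ and $\kappa=\sum_{0\leq i<a}\rho^{si}$. Since $\gcd(Q,\Delta)=1$, there is
a positive multiple $Z$ of $Q^r$ with $Z\equiv1\pmod\Delta$. Take
\[X_1=Z,\qquad X_2=bZ,\qquad Y_i=\kappa X_i.\]
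Then (\ref{m3}) holds, and all its terms are natural numbers. Since
$P^s\equiv Q^s\pmod\Delta$, we have
\[Y_1=\sum_{0\leq i<a}P^{si}\,(Z/Q^{si})\equiv aZ\equiv a\pmod\Delta.\]
Also $Y_1\geq a$ and $Y_2=bY_1$, so (\ref{m2}) holds. This proves the claim, and
Lemma~\ref{chains} completes the reduction.
\end{Proof}

\subsection{Arbitrary Forms}\label{arbitrary}

Write a form as $\ell=ax+by+\sum_{j\in S}c_j\tau_j$, with $c_j\neq0$ for
$j\in S$.

\begin{Lemma}\label{transfer}
\begin{enumerate}
\item[(i)] Suppose that $ax+(b+\sum_{j\in S'}c_j)y=\pm(qy-px)$ for some
$S'\subseteq S$ and $p,q\geq1$. If $p\neq q$, satisfiability of $\TL[\{\ell\}]$
is undecidable over $\N$ and $\nR$. If $p=q$, it is NEXPTIME-hard over $\N$ and
undecidable over $\nR$.
\item[(ii)] Suppose that the numbers $a+b$ and $c_j$ $(j\in S)$ include a
positive and a negative one. Then satisfiability of $\TL[\{\ell\}]$ is
undecidable over $\N$ and $\nR$.
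\end{enumerate}
\end{Lemma}
\begin{Proof}
The formulas of Lemmas~\ref{equal} and~\ref{unequal} use the constraints
$q\tau-px\sim u$ only positively, and only at renewal states of $\tau$ within
chains. Take the leader $\tau$ outside $S$. We give a \emph{guard} in \TL{} under
which $\ell$ equals $\pm(q\tau-px)$ plus a static term. Replace each of these
constraints by the conjunction of the guard with the corresponding constraint on
$\ell$. The new formula implies the old one, and therefore still implies the
arithmetical condition. It remains to extend the models constructed above so that
the guard holds at the renewal states within chains.

(i) With a new static variable $H$, the guard is
\[y=\tau\ \wedge\ \bigwedge_{j\in S'}\tau_j=\tau\ \wedge\bigwedge_{j\in S\setminus S'}\tau_j=H.\]
In a model with one leader, let $H$ be a value of $\tau$ beyond all chains. The
timeouts in $S'$ move together with $\tau$. Those in $S\setminus S'$ start at
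$H$, and move with $\tau$ from time $H$ on. Now Lemmas~\ref{equal}(a),(b)
and~\ref{unequal} apply.

(ii) After a change of sign, $a+b\leq0$. Then
\[q=\sum_{c_j>0}c_j\qquad\text{and}\qquad p=-(a+b)-\sum_{c_j<0}c_j\]
are positive, and $\ell=q\tau-px$ under the guard
\[y=x\ \wedge\ \bigwedge_{c_j>0}\tau_j=\tau\ \wedge\ \bigwedge_{c_j<0}\tau_j=x.\]
Give each leader its own renamed copy of the timeouts in $S$, and one spare
timeout. These \emph{followers} take the same values as their leader. Split each
discrete step in two. The first half renews the leaders concerned and their
followers with $c_j>0$. The second half renews their remaining followers. Between
the halves the spare timeout is still expired, so $y=x$ and the guard holds. The
values taken by the leaders are unchanged, so the old formula remains true. This
works for one leader and for two. Apply Lemma~\ref{unequal} if $p\neq q$, and
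Lemma~\ref{equal}(c) if $p=q$.
\end{Proof}

\begin{Theorem}\label{class}
Let $\Lambda$ be any set of forms, and let the number of timeouts be part of the
input. Validity of $\TL[\Lambda]$ is
\begin{enumerate}
\item PSPACE-complete over $\N$ and $\nR$, if all forms in $\Lambda$ are
monotone;
\item coNEXPTIME-complete over $\N$ and undecidable over $\nR$, if all forms in
$\Lambda$ are monotone or delay-like and at least one is delay-like;
\item undecidable over $\N$ and $\nR$ in all other cases.
\end{enumerate}
\end{Theorem}
\begin{Proof}
Case 1 is Theorem~\ref{pspace}. In case 2, the upper bound is Theorem~\ref{nexp},
and the lower bounds follow from Lemma~\ref{transfer}(i) with $S'=\emptyset$.

In case 3, take $\ell\in\Lambda$ that is neither monotone nor delay-like. If
Lemma~\ref{transfer}(ii) applies, we are done. Otherwise, after a change of sign,
$a+b\geq0$ and all $c_j$ are positive. As $\ell$ is not monotone, one of $a,b$ is
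negative, and then the other is positive. If $a+b>0$, Lemma~\ref{transfer}(i)
applies with $S'=\emptyset$ and $p\neq q$.

There remains $\ell=\sum_{j\in S}c_j\tau_j-a(y-x)$ with $a\neq0$. As $\ell$ is
not delay-like, there is $j\in S$ such that $a<0$ or $c_j<a$. For $S'=\{j\}$ we
obtain the form $ax+(c_j-a)y$. Its coefficients have opposite signs and their sum
is $c_j\neq0$. So Lemma~\ref{transfer}(i) again applies with $p\neq q$.
\end{Proof}

\begin{Theorem}\label{classone}
Let $\Lambda$ be a set of forms $ax+by$, and restrict $\TL[\Lambda]$ to one
timeout and no congruences. Over each of $\N$ and $\nR$, validity is
PSPACE-complete if all forms in $\Lambda$ have $ab\geq0$. It is undecidable if
some form has $ab<0$ and $a+b\neq0$. In the remaining case it is
coNEXPTIME-complete.
\end{Theorem}
\begin{Proof}
Here $y=\tau_1$. The upper bounds are Theorems~\ref{pspace} and~\ref{nexp}. The
lower bounds come from LTL, Lemma~\ref{unequal} and Lemma~\ref{equal}(a).
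\end{Proof}

\section{Discussion}\label{discussion}

The three cases of the classification reflect what a constraint can achieve when
it is imposed repeatedly. A monotone form crosses a static threshold once, so
finitely many recorded values describe its behavior. A delay-like form can
enforce an arithmetic progression of unknown step, which amounts to divisibility.
Every other form can enforce a geometric progression, or two arithmetic
progressions at once, and either of these gives multiplication.

The classification assumes that an added form may be compared with every static
term and may be applied to all timeouts. It does not cover forms such as $y-2x$
when they are compared only with constants. Nor does it cover discrete time when
$\tau_j-x\sim u$ is allowed for just one of several timeouts. We leave these
finer restrictions open.

\end{document}
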